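# Coefficient detection in non-periodic product bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many function values are needed to find all coefficients of size at least $\delta$ in a $d$-variate Chebyshev series whose coefficients have absolute sum at most one. For Fourier series this number is polynomial in $d$ and $1/\delta$, whereas the available guarantees for Chebyshev series are exponential in $d$. We show that the answer lies strictly in between. For every fixed coordinate degree $N\ge2$ it is
$$\exp\Big(\Theta\big(\sqrt{d\log(1/\delta)}\big)\Big),$$
and the same holds for Legendre series. The upper bound, also for the computation time, is attained by a dyadic dimension-incremental algorithm that anchors most variables at an endpoint. The lower bound holds for all deterministic adaptive algorithms with exact samples, and for all randomized ones with slightly perturbed samples. For randomized algorithms with exact samples we prove it in the Chebyshev case, for unrestricted tails, up to a factor $\log d$ in the exponent.

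*2020 AMS Mathematics Subject Classification:* 41A10, 41A63, 65D40, 65Y20, 68Q17

## 1 Introduction

Sparse Fourier transforms locate the dominant frequencies of a function from few samples. Beginning with the algorithms of Goldreich and Levin [6] and of Kushilevitz and Mansour [10], they have been developed to a point where the dimension enters the cost only polynomially, see [3] for a recent result and an overview.

Several of these methods extend to bounded orthonormal product bases, at a price that depends on the uniform bound $B$ of the basis. The dimension-incremental algorithm of Kämmerer, Potts and Taubert [9] comes with a detection guarantee that requires more than $B^2$ random anchors per step. The sublinear-time method of Choi, Iwen and Volkmer [5] pays a factor $B^4$, and compressed sensing pays a factor $B^2$, cf. [12].

In [9, Sec. 1.1], the tensor Chebyshev polynomials $T_k$ are listed as an example with $B=1$. They are bounded by one, but their squared norm is $2^{-\|k\|_0}$, where $\|k\|_0$ counts the non-zero components of $k$. After normalization one has $B=2^{d/2}$. Weighted $\ell_1$ minimization [15] avoids this factor for lower sets [1, 4], but still charges $2^{\|k\|_0}$ for a single index $k$. Algebraic interpolation methods [7] avoid it for exactly sparse functions.

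This suggests the question of the present paper. *If the $T_k$ are taken as they are, with bound one, can their large coefficients be detected as cheaply as Fourier coefficients?* To be precise, let
$$f=\sum_{k\in\mathbb N^d}c_kT_k,\qquad \sum_k|c_k|\le1,\qquad I_\delta=I_\delta(f):=\{k:|c_k|\ge\delta\},$$
where $\mathbb N=\{0,1,\dots\}$. Given $f$ as a black box and the search space $\Gamma=\{0,\dots,N\}^d$, we want a short list that contains $I_\delta\cap\Gamma$. This normalization is the natural one for pointwise estimates, since $|c_k|$ is the uniform norm of the $k$-th term.

The answer is no, but the true cost is far below $2^d$. We prove that $\exp(O(\sqrt{d\log(1/\delta)}))$ samples and operations suffice (Theorem 3.3). We also prove that this order cannot be improved, already for $N=2$ (Theorem 4.4). To our knowledge, neither a subexponential upper bound nor a superpolynomial lower bound was known for this problem.

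We borrow several tools from complexity theory. Recovering an entry of an array from random marginals is the subject of approximate inclusion–exclusion [8, 11] and of lossy population recovery [13, 14]. The search methods used in population recovery rely on non-negative entries, and signed coefficients require a different search. For the lower bound we combine the approximate degree of the OR function [2] with a trace norm estimate, in the spirit of Razborov [16] and Sherstov [17]. The main new ingredient there is an inequality for cubature rules that depends on the number of nodes, but not on their position or on the size of the weights.

The rest of Section 1 introduces the setting. Section 2 presents the algorithm and its complexity, and Section 3 proves the detection guarantee. Section 4 contains the lower bounds, and Section 5 concludes.

### 1.1 Product bases with a common peak

Let $\mu$ be a probability measure on $\mathcal D\subset\mathbb R$. Let $\psi_0=1,\psi_1,\psi_2,\dots$ be non-zero real orthogonal functions in $L_2(\mu)$, and assume that there is a point $x^*\in\mathcal D$ with
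$$|\psi_k(x)|\le1=\psi_k(x^*)\qquad\text{for all }k\in\mathbb N,\ x\in\mathcal D.$$
We put $\kappa_k:=\|\psi_k\|_{L_2(\mu)}^{-2}\ge1$ and $\beta:=\max_{k\le N}\kappa_k$. The main examples, both with $x^*=1$, are the Chebyshev polynomials with $\beta=2$ and the Legendre polynomials with $\kappa_k=2k+1$.

Let $\Psi_k(x):=\prod_{j=1}^d\psi_{k_j}(x_j)$. For $f=\sum_kc_k\Psi_k$ with real coefficients we write
$$\|f\|_{\mathcal A}:=\sum_k|c_k|,\qquad \mathcal F:=\{f:\|f\|_{\mathcal A}\le1\}.$$
This is the weighted $\ell_1$ norm of [15], and $|f|\le1$ for $f\in\mathcal F$. The set $\mathcal F(\Gamma)$ consists of all $f\in\mathcal F$ whose coefficients are supported in $\Gamma$. Complex functions can be split into real and imaginary parts.

We write $[d]=\{1,\dots,d\}$, and $C$ denotes absolute constants that may change from line to line. Arithmetic operations, evaluations of elementary functions and of $\psi_k$ and $\kappa_k$, and random draws have unit cost.

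### 1.2 Projected coefficients and random projections

For $\mathfrak u\subset[d]$, we fix all variables outside $\mathfrak u$ at $x^*$. The resulting function has the coefficients
$$c_{\mathfrak u,k}:=\sum_{h:\,h_{\mathfrak u}=k}c_h,\quad k\in\mathbb N^{\mathfrak u},\qquad\text{with}\qquad\sum_k|c_{\mathfrak u,k}|\le1. \tag{1.1}$$
These are the projected coefficients of [9] at one particular anchor. If $k$ has further components, $c_{\mathfrak u,k}$ means $c_{\mathfrak u,k_{\mathfrak u}}$.

The sum in (1.1) may cancel. In [9] this is prevented by drawing the anchor from $\mu$, but such an anchor damps $T_k$ by a factor $2/\pi$ per active variable on average. We keep the anchor fixed and randomize $\mathfrak u$ instead. The distribution comes from the following polynomial. As in [2], its construction treats each small distance separately and all large distances at once.

**Lemma 1.1.** *Let $\ell\ge1$ be an integer and $0<\tau\le1/\ell$. There is an explicit polynomial $P(y)=\sum_{i=0}^na_iy^i$ of degree $n\le5\sqrt{\ell/\tau}$ such that*
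$$P(1)=1,\qquad |P(e^{-\tau\Delta})|\le e^{-\ell}\quad(\Delta=1,2,\dots),\qquad A:=\sum_i|a_i|\le e^{3n}.$$

*Proof.* For $1\le i\le\ell$ let $n_i=\lceil(i\tau)^{-1/2}\rceil$ and
$$b_i=\frac{1-\cos(\pi/(2n_i))}{1-e^{-i\tau}}\le\frac{\pi^2/8}{1-e^{-1}}<2.$$
Then $P_i(y)=T_{n_i}(1-b_i(1-y))$ is bounded by one on $[0,1]$, equals one at $y=1$, and vanishes at $e^{-i\tau}$. Further, let
$$n_0=\lceil\sqrt{\ell/\tau}\rceil,\qquad P_0(y)=\frac{T_{n_0}(2e^{\ell\tau}y-1)}{T_{n_0}(2e^{\ell\tau}-1)}.$$
Since $2e^s-1\ge\cosh(2\sqrt s)$, the denominator is at least $\cosh(2\ell)\ge e^\ell$. Hence $|P_0|\le e^{-\ell}$ on $[0,e^{-\ell\tau}]$ and $|P_0|\le1$ on $[0,1]$.

The product $P=P_0P_1\cdots P_\ell$ has the first two properties. Its degree is at most $1+\ell+3\sqrt{\ell/\tau}\le5\sqrt{\ell/\tau}$. As $|P|\le1$ on $[0,1]$, its coefficients with respect to the polynomials $T_r(2y-1)$ are bounded by $2$. The monomial coefficients of $T_r(2y-1)$ have absolute sum $T_r(3)\le6^r$. Thus $A\le2\sum_{r\le n}6^r\le e^{3n}$. ∎

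An *$(\ell,\tau)$-random set* $\mathfrak v\subset[d]$ is drawn as follows. Choose $i$ with probability $|a_i|/A$ and put $\sigma=\operatorname{sgn}a_i$. Then include each coordinate independently with probability $1-e^{-i\tau}$. If $\Delta(h,k)$ denotes the Hamming distance, we have
$$A\,\mathbb E\big[\sigma\,\mathbf 1\{h_{\mathfrak v}=k_{\mathfrak v}\}\big]=P\big(e^{-\tau\Delta(h,k)}\big).$$
Multiplying by $c_h$ and summing over all $h$ with $h_{\mathfrak u}=k_{\mathfrak u}$ gives
$$\big|A\,\mathbb E[\sigma\,c_{\mathfrak u\cup\mathfrak v,k}]-c_k\big|\le e^{-\ell}\qquad(f\in\mathcal F,\ k\in\mathbb N^d,\ \mathfrak u\subset[d]). \tag{1.2}$$

## 2 The detection algorithm

### 2.1 Two sub-methods

The first sub-method approximates projected coefficients on a given candidate set.

**Lemma 2.1.** *Let $\mathfrak w\subset[d]$, let $K\subset\mathbb N^{\mathfrak w}$ be finite, and let $\eta,\varepsilon\in(0,\frac12]$. Put*
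$$\Lambda(K):=\max_{k\in K}\sum_{j\in\mathfrak w}(\kappa_{k_j}-1),\qquad E:=\sqrt{\log(1/\eta)\,\big(\Lambda(K)+\log(1/\eta)\big)}.$$
*There are $M\le e^{CE}\log(2|K|/\varepsilon)$ random nodes $x_\nu$ and weights $w_{k,\nu}$, independent of $f$ and with $\sum_\nu|w_{k,\nu}|\le e^{CE}$, such that for each $f\in\mathcal F$, with probability at least $1-\varepsilon$,*
$$\Big|\sum_{\nu=1}^Mw_{k,\nu}f(x_\nu)-c_{\mathfrak w,k}\Big|\le\frac\eta2\qquad\text{for all }k\in K.$$

*Proof.* By (1.1) we may assume $\mathfrak w=[d]$. Let $\ell=\lceil\log(6/\eta)\rceil$ and $\tau=1/(\Lambda(K)+\ell)$, so that $n\le CE$ in Lemma 1.1. Draw an $(\ell,\tau)$-random set $\mathfrak v$. Draw $X_j\sim\mu$ independently for $j\in\mathfrak v$, and put $X_j=x^*$ otherwise. Define
$$W_k=A\sigma\prod_{j\in\mathfrak v}\kappa_{k_j}\psi_{k_j}(X_j).$$
Orthogonality gives $\mathbb E[W_kf(X)]=A\,\mathbb E[\sigma c_{\mathfrak v,k}]$, which is within $e^{-\ell}$ of $c_k$ by (1.2). Moreover,
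$$\mathbb EW_k^2\le A^2\max_{i\le n}\prod_j\big(1+i\tau(\kappa_{k_j}-1)\big)\le A^2e^{n\tau\Lambda(K)}\le e^{7n}.$$

Clip $W_k$ to the interval $[-L,L]$ with $L=e^{7n+\ell}$. This changes $\mathbb E[W_kf(X)]$ by at most $\mathbb EW_k^2/L\le e^{-\ell}$. Now average $M=\lceil2L^2e^{2\ell}\log(2|K|/\varepsilon)\rceil$ independent copies. By Hoeffding's inequality, all averages are within $e^{-\ell}$ of their means with probability at least $1-\varepsilon$. The total error is at most $3e^{-\ell}\le\eta/2$. ∎

Once $P$ is known, each weight costs $O(d)$ operations. Since the rule is linear, it also has a deterministic version.

**Corollary 2.2.** *Let $\Gamma\subset\mathbb N^d$ be finite, $\delta\le\frac14$, and $E=\sqrt{\log(1/\delta)(\Lambda(\Gamma)+\log(1/\delta))}$. There are $e^{CE}\log(2|\Gamma|)$ fixed nodes from whose samples all coefficients of every $f\in\mathcal F(\Gamma)$ can be computed linearly up to the error $\delta/4$.*

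*Proof.* Apply Lemma 2.1 with $K=\Gamma$, $\eta=\delta/2$ and $\varepsilon=1/(2|\Gamma|)$ to each $\Psi_h$, $h\in\Gamma$. Some realization works for all $h$, and hence for $\mathcal F(\Gamma)$. ∎

In the Chebyshev case $\Lambda(\Gamma)=\max_{k\in\Gamma}\|k\|_0$. So for search spaces of superposition dimension $\tilde d$ and fixed $\delta$, the usual factor $2^{\tilde d}$ drops to $e^{O(\sqrt{\tilde d})}$.

The second sub-method is the one-by-one search of [6, 10]. We only use it on few variables.

**Lemma 2.3.** *Let $\mathfrak w\subset[d]$ with $w=|\mathfrak w|\ge1$, let $\eta\le\frac12$, and put $Y=(2\beta)^{Cw}\eta^{-C}$. There is a procedure $\mathrm{Direct}(\mathfrak w,\eta)$ that uses $Y\log(N+1)$ samples and $dYN\log(N+1)$ operations and returns at most $Y$ indices. With probability at least $\frac12$, they include all $k\in\{0,\dots,N\}^{\mathfrak w}$ with $|c_{\mathfrak w,k}|\ge\eta$. Sample errors up to $1/Y$ are tolerated.*

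*Proof.* Let $g$ be the function $f$ with all variables outside $\mathfrak w$ fixed at $x^*$, and write $\kappa_h=\prod_j\kappa_{h_j}$. For an initial segment $\mathfrak p$ of $\mathfrak w$ and $k\in\{0,\dots,N\}^{\mathfrak p}$, orthogonality gives
$$e_{\mathfrak p,k}:=\sum_{h\in\mathbb N^{\mathfrak w}:\,h_{\mathfrak p}=k}\frac{c_{\mathfrak w,h}^2}{\kappa_h}=\mathbb E\big[\kappa_k\Psi_k(\xi)\Psi_k(\xi')\,g(\xi,\tilde x)\,g(\xi',\tilde x)\big].$$
Here all components of $\xi,\xi',\tilde x$ are independent with law $\mu$. The $e_{\mathfrak p,k}$ sum to at most one over $k$, and every initial segment of a wanted index has $e_{\mathfrak p,k}\ge\gamma:=\eta^2\beta^{-w}$.

The random variable above is bounded by $\beta^w$. By Hoeffding's inequality, the stated number of samples makes all empirical means accurate to $\gamma/8$ with probability at least $\frac12$. Sample errors add at most another $\gamma/8$. Extend the indices one component at a time, and keep the $\lceil2/\gamma\rceil$ largest estimates in each step. An index whose estimate reaches that of a wanted index has $e_{\mathfrak p,k}\ge\gamma/2$, so no wanted index is lost. ∎

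### 2.2 The dyadic method

In the rest of this section and in Section 3, let $\Gamma=\{0,\dots,N\}^d$ with $N\ge1$, and let $2^{-d}\le\delta\le\frac14$. We set $\ell=\lceil\log(8/\delta)\rceil$ and $t_0=50\sqrt{d\ell}$. For $t_0\le t\le d$ we define
$$\tau_t=\frac{t^2}{1600\,d^2\ell},\qquad \delta_t=\exp\Big(-\frac{601\,\ell d}{t}\Big),\qquad r_t=\Big\lceil\frac{4d}{\delta_t}\Big\rceil,\qquad s_t=\Big\lceil\frac1{\delta_t}\Big\rceil.$$
Note that $\tau_t\le1/\ell$ and $\delta_t\ge e^{-t/4}$.

The method follows the dyadic increment strategy proposed in [9], with two changes. Candidates on $\mathfrak u$ are tested together with candidates on a random auxiliary set, which are found recursively. Also, the accuracy $\delta_t$ depends on $t=|\mathfrak u|$. The product $t\log(1/\delta_t)$ is constant, so Lemma 2.1 gives the same cost bound on all levels.

**Procedure $\mathrm{Detect}(\mathfrak u)$.**

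1. If $\mathfrak u=\emptyset$, return the set containing the empty index. Otherwise put $t=\max\{|\mathfrak u|,t_0\}$ and $I_{\mathfrak u}=\emptyset$.
2. If $|\mathfrak u|>t_0$, split $\mathfrak u$ into halves $\mathfrak u_1,\mathfrak u_2$ and put $K=\mathrm{Detect}(\mathfrak u_1)\times\mathrm{Detect}(\mathfrak u_2)$.
3. Perform $r_t$ independent detection iterations:
   - Draw an $(\ell,\tau_t)$-random set $\mathfrak v$. Skip the iteration if $|\mathfrak v|>t/2$. Put $\mathfrak w=\mathfrak u\cup\mathfrak v$.
   - If $|\mathfrak u|\le t_0$, put $J=\mathrm{Direct}(\mathfrak w,\delta_t)$.
   - If $|\mathfrak u|>t_0$, approximate $c_{\mathfrak w,k}$ for all $k\in K\times\mathrm{Detect}(\mathfrak v\setminus\mathfrak u)$ by Lemma 2.1, with $\eta=\delta_t$ and failure probability $\frac12$. Let $J$ contain the (up to) $s_t$ indices whose approximations are largest in modulus.
   - Add $\{k_{\mathfrak u}:k\in J\}$ to $I_{\mathfrak u}$.
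4. Return $I_{\mathfrak u}$.

**Algorithm 1** (with failure probability $\varepsilon\in(0,1)$).

- *Step 1 (candidate search).* Run $\mathrm{Detect}([d])$ if $d>t_0$, and $\mathrm{Direct}([d],\delta)$ otherwise. Do this $\lceil\log_2(2/\varepsilon)\rceil$ times, and let $K$ be the union of the outputs.
- *Step 2 (coefficient approximation).* Compute $\hat f_k\approx c_k$ for $k\in K$ by Lemma 2.1, with $\eta=\delta/4$ and failure probability $\varepsilon/2$. Output $I=\{k\in K:|\hat f_k|\ge3\delta/4\}$ and $(\hat f_k)_{k\in I}$.

The rules of Lemma 2.1 are always constructed for the whole grid $\{0,\dots,N\}^{\mathfrak w}$, but evaluated only for the candidates. Hence the nodes do not depend on $f$, and the success of a sub-method does not depend on earlier results.

### 2.3 Complexity

**Lemma 2.4.** *Let $E=\sqrt{\beta d\log(1/\delta)}$. Algorithm 1 uses at most $e^{CE}\log(N+1)\log(2/\varepsilon)$ samples and at most $e^{CE}N\log(N+1)\log^2(2/\varepsilon)$ operations.*

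*Proof.* The procedure Direct is called with at most $\frac32t_0$ variables and with $\log(1/\eta)\le Ct_0$. Since $\log(2\beta)\le C\sqrt\beta$, this gives $Y\le e^{CE}$. Also $r_t,s_t\le e^{Ct_0}$. Thus all lists and candidate sets in one run of Step 1 have at most $e^{CE}$ elements.

Within Detect, Lemma 2.1 is applied with $\Lambda\le\frac32\beta t$ and $\log(1/\delta_t)\le t/4$. Therefore
$$\log(1/\delta_t)\big(\Lambda+\log(1/\delta_t)\big)\le\frac{601\,\ell d}{t}\cdot2\beta t\le CE^2 .$$
The corresponding quantity in Step 2 is also at most $CE^2$.

It remains to count the calls. A call with $|\mathfrak u|=t>t_0$ makes at most $r_t+2\le7d/\delta_t$ recursive calls, each on at most $\frac23t$ variables. Along any branch, the sizes $t_1>\dots>t_p>t_0$ therefore satisfy $p\le C\log d$ and $\sum_i1/t_i\le3/t_0$. The number of leaves of a tree is at most the largest product of the out-degrees along a branch. Here this product is at most
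$$(7d)^{C\log d}\exp(1803\,\ell d/t_0)\le e^{Ct_0}.$$
Multiplying by the depth and by the cost per call proves the claim. ∎

## 3 Theoretical detection guarantee

### 3.1 Failure probability estimates

We first show that a large coefficient remains visible in a small random projection.

**Lemma 3.1.** *Let $f\in\mathcal F$, $k\in I_\delta$, $\mathfrak u\subset[d]$ and $t_0\le t\le d$. An $(\ell,\tau_t)$-random set $\mathfrak v$ satisfies*
$$\mathbb P\big(|\mathfrak v|\le t/2\ \text{ and }\ |c_{\mathfrak u\cup\mathfrak v,k}|\ge5\delta_t\big)\ge\delta_t .$$

*Proof.* Lemma 1.1 gives $n\le200\,\ell d/t$, and hence $e^{-\ell}/A\ge\delta_t$. From (1.2) and $|c_k|\ge8e^{-\ell}$ we obtain $\mathbb E|c_{\mathfrak u\cup\mathfrak v,k}|\ge7\delta_t$. Projected coefficients are bounded by one, so
$$\mathbb P(|c_{\mathfrak u\cup\mathfrak v,k}|\ge5\delta_t)\ge2\delta_t.$$
Given $i$, the size $|\mathfrak v|$ is binomial with mean at most $n\tau_td\le t/8$. Consequently
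$$\mathbb P(|\mathfrak v|>t/2)\le e^{-t/2}\,\mathbb Ee^{|\mathfrak v|}\le e^{-t/2+(e-1)t/8}\le e^{-t/4}\le\delta_t .\qquad∎$$

**Lemma 3.2.** *Let $d>t_0$, $f\in\mathcal F$ and $k\in I_\delta\cap\Gamma$. For every non-empty $\mathfrak u\subset[d]$,*
$$\mathbb P\big(k_{\mathfrak u}\notin\mathrm{Detect}(\mathfrak u)\big)\le(2|\mathfrak u|-1)\,e^{-d}.$$

*Proof.* Note that $d>t_0$ implies $d>2500\,\ell$. We use induction on $|\mathfrak u|$, and call an iteration *successful* if the following hold:

- the event of Lemma 3.1 occurs;
- the sub-method used in the iteration succeeds;
- in the case $|\mathfrak u|>t_0$, the call $\mathrm{Detect}(\mathfrak v\setminus\mathfrak u)$ returns $k_{\mathfrak v\setminus\mathfrak u}$.

Given $\mathfrak v$, the last two events are independent. Each has probability at least $\frac12$, the last one by induction. So an iteration is successful with probability at least $\delta_t/4$. The probability that none is successful is at most $(1-\delta_t/4)^{r_t}\le e^{-d}$.

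If $|\mathfrak u|\le t_0$, a successful iteration adds $k_{\mathfrak u}$ to $I_{\mathfrak u}$, and we are done.

Let $|\mathfrak u|>t_0$. By induction, $k_{\mathfrak u}\in K$ except with probability $(2|\mathfrak u|-2)e^{-d}$. In a successful iteration, $k_{\mathfrak w}$ is then a candidate, and its approximation has modulus at least $4\delta_t$. Any candidate whose approximation is that large has a projected coefficient of modulus at least $3\delta_t$. By (1.1) there are at most $s_t$ such candidates. Hence $k_{\mathfrak w}\in J$. ∎

### 3.2 Main result

**Theorem 3.3.** *Let $f\in\mathcal F$, $\Gamma=\{0,\dots,N\}^d$, $2^{-d}\le\delta\le\frac14$ and $E=\sqrt{\beta d\log(1/\delta)}$. With probability at least $1-\varepsilon$, the output of Algorithm 1 satisfies*
$$I_\delta\cap\Gamma\subset I\subset I_{\delta/2},\qquad |\hat f_k-c_k|\le\delta/4\quad(k\in I).$$
*The algorithm uses at most $e^{CE}\log(N+1)\log(2/\varepsilon)$ non-adaptive samples and at most $e^{CE}N\log(N+1)\log^2(2/\varepsilon)$ operations. The guarantee persists if every sample carries an arbitrary error of modulus at most $e^{-CE}$.*

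*Proof.* One run in Step 1 finds all of $I_\delta\cap\Gamma$ with probability at least $\frac12$. For $d\le t_0$ this is Lemma 2.3. For $d>t_0$ it follows from Lemma 3.2, since $|I_\delta|\le e^\ell\le e^{d/2500}$.

Thus $K\supset I_\delta\cap\Gamma$ with probability at least $1-\varepsilon/2$. Step 2 is accurate with probability at least $1-\varepsilon/2$, which gives both assertions on the output. The costs were bounded in Lemma 2.4.

Finally, the success events can be formulated in terms of the exact values of $f$. Sample errors up to $e^{-CE}$ change the sums in Lemma 2.1 by at most $\eta/2$, and they are tolerated in Lemma 2.3. The proofs above only used the accuracy $\eta$, so they remain valid. ∎

**Remark 3.4.** The function $f$ may have infinitely many coefficients outside $\Gamma$. No gap in the coefficient sizes is assumed, and there is no assumption on projection errors.

## 4 Lower bounds

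In this section we assume that
$$\psi_1^2=\theta+(1-\theta)\psi_2\qquad\text{for some }\theta\in(0,1). \tag{4.1}$$
This holds with $\theta=\frac12$ for Chebyshev and with $\theta=\frac13$ for Legendre polynomials. The positive constants $c,c_1,c_2,d_0$ depend only on $\theta$. Let $\Gamma_2=\{0,1,2\}^d$ and $V=\operatorname{span}\{\Psi_h:h\in\Gamma_2\}$.

### 4.1 An inequality for arbitrary cubature rules

An *$m$-point rule* is a functional $Q(g)=\sum_{\nu=1}^mw_\nu g(x_\nu)$ with arbitrary nodes and real weights. We put $\|Q\|=\max_{h\in\Gamma_2}|Q(\Psi_h)|$. Clustered nodes allow huge weights even if $\|Q\|\le1$. A lower bound for exact samples must therefore not involve the weights.

Let $e_\pm=(1\pm\psi_2)/2$. For disjoint sets $S,R\subset[d]$ define
$$G_{S,R}(x)=\prod_{j\in S}\psi_1(x_j)\prod_{j\in R}e_-(x_j)\prod_{j\notin S\cup R}e_+(x_j).$$
We also fix the parameters
$$\lambda=\frac3{6-\theta}\in\Big(\frac12,\frac35\Big),\qquad\rho=1+\frac{2\theta(1-\theta)}{3-\theta}>1 .$$

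**Lemma 4.1.** *Every $m$-point rule satisfies*
$$\sum_{S\subset[d]}\lambda^{|S|}(1-\lambda)^{d-|S|}\sum_{R\subset[d]\setminus S}\rho^{|R|}\,Q(G_{S,R})^2\le m\|Q\|^2 .$$

*Proof.* We may assume $\|Q\|\le1$. For univariate arguments put $z=\psi_1(x)\psi_1(y)$ and
$$q(x,y)=\lambda z+(1-\lambda)\big(e_+(x)e_+(y)+\rho\,e_-(x)e_-(y)\big).$$
The left-hand side equals $(Q\otimes Q)\big(\prod_jq(x_j,y_j)\big)$. We have the identities
$$z^2=\theta+(1-\theta)\psi_2(x)\psi_2(y)-4\theta(1-\theta)\,e_-(x)e_-(y),$$
$$1+\psi_2(x)\psi_2(y)=2\big(e_+(x)e_+(y)+e_-(x)e_-(y)\big),$$
the first of which follows from (4.1). With $\alpha=4/(6-\theta)\in(0,1)$ they yield
$$q(x,y)=\alpha\,\frac{3+6z-z^2}{8}+(1-\alpha)\,\psi_2(x)\psi_2(y). \tag{4.2}$$
Moreover, $(3+6z-z^2)/8=\sum_{a,b\in\{0,1\}}M_{ab}z^{a+b}$ with
$$M=\frac18\begin{pmatrix}3&3\\3&-1\end{pmatrix}=D^{1/2}UD^{1/2},\qquad D=\frac14\begin{pmatrix}3&0\\0&1\end{pmatrix},\qquad U=\frac12\begin{pmatrix}1&\sqrt3\\\sqrt3&-1\end{pmatrix}.$$
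Here $U$ is orthogonal and $D$ has trace one.

Expanding the product by (4.2), we see that the left-hand side is a convex combination, over $J\subset[d]$, of the numbers
$$\sum_{a,b\in\{0,1\}^J}(M^{\otimes J})_{ab}\,H_{ab}^2,\qquad H_{ab}=Q\Big(\prod_{j\in J}\psi_1(x_j)^{a_j+b_j}\prod_{j\notin J}\psi_2(x_j)\Big). \tag{4.3}$$
By (4.1), the argument of $Q$ is a convex combination of functions $\Psi_h$ with $h\in\Gamma_2$. Hence $|H_{ab}|\le1$. Each node contributes a matrix of rank at most one to $H$, so the entrywise square $H\circ H$ has rank at most $m^2$.

The matrix $F=(D^{\otimes J})^{1/2}(H\circ H)(D^{\otimes J})^{1/2}$ thus has rank at most $m^2$ and Frobenius norm at most one. Its trace norm is at most $m$. The number in (4.3) equals $\operatorname{tr}(U^{\otimes J}F)$ and is therefore at most $m$. ∎

### 4.2 Hidden coefficients

We use the following theorem of Buhrman, Cleve, de Wolf and Zalka [2], see also [19, Thm. 1]. There is an absolute constant $c_0>0$ such that, for $2^{-n}\le\epsilon\le\frac13$, every real polynomial that approximates the OR function on $\{0,1\}^n$ uniformly up to $\epsilon$ has degree at least $c_0\sqrt{n\log(1/\epsilon)}$.

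Apply this to $1-\mathrm{OR}$, which is the indicator function of the origin. By duality there is $\varphi:\{0,1\}^n\to\mathbb R$ with $\|\varphi\|_1=1$, $\varphi(0)\ge\epsilon$ and
$$\hat\varphi(R):=\sum_y\varphi(y)(-1)^{\sum_{j\in R}y_j}=0\qquad\text{whenever }|R|<c_0\sqrt{n\log(1/\epsilon)}. \tag{4.4}$$

**Lemma 4.2.** *Let $d\ge d_0$, $2^{-d/4}\le\delta\le\frac14$ and $\zeta=\exp(-c_2\sqrt{d\log(1/\delta)})$. There are a random index $k\in\Gamma_2$, functions $f_k\in V$ and an event $\mathcal E$, determined by $k$ and of probability at least $0.99$, with the following properties.*

- *(a) $\mathbb P(k\in I)\le0.01$ for every fixed set $I$ with $|I|\le(3/2)^d$.*
- *(b) On $\mathcal E$, if $\|g\|_{\mathcal A}\le\delta/6$, then $f_k+g\in\mathcal F$ and $k\in I_\delta(f_k+g)$.*
- *(c) $\mathbb E\,Q(f_k)^2\le m\zeta\|Q\|^2$ for every $m$-point rule $Q$.*

*Proof.* Draw the components of $k$ independently, taking the value $1$ with probability $\lambda$ and each of $0$ and $2$ with probability $(1-\lambda)/2$. Every index has probability at most $(3/5)^d$, which gives (a).

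Let $S=\{j:k_j=1\}$, and let $\mathcal E$ be the event $n:=d-|S|\ge d/4$. By Hoeffding's inequality, $\mathbb P(\mathcal E)\ge1-e^{-0.045d}$. Outside $\mathcal E$ put $f_k=0$. On $\mathcal E$ take $\varphi$ as in (4.4) on the coordinates outside $S$, with $\epsilon=4\delta/3$ and depending only on $S$. Put
$$f_k=\frac78\sum_{y\in\{0,1\}^{[d]\setminus S}}\varphi(y)\,\Psi_{k\oplus y},$$
where $k\oplus y$ arises from $k$ by exchanging $0$ and $2$ wherever $y_j=1$. Then $\|f_k\|_{\mathcal A}=\frac78$, and the $k$-th coefficient is at least $\frac76\delta$. This gives (b).

Since $\psi_0=e_++e_-$ and $\psi_2=e_+-e_-$, we have
$$f_k=\frac78\sum_{R\subset[d]\setminus S}(-1)^{\sum_{j\in R}k_j/2}\,\hat\varphi(R)\,G_{S,R}.$$
Given $S$, the signs are orthonormal random variables. Also $|\hat\varphi|\le1$, and by (4.4) we can choose $c_2$ so that $\rho^{-|R|}\le\zeta$ whenever $\hat\varphi(R)\ne0$. Thus
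$$\mathbb E\big[Q(f_k)^2\,\big|\,S\big]\le\zeta\sum_{R\subset[d]\setminus S}\rho^{|R|}Q(G_{S,R})^2 ,$$
and (c) follows from Lemma 4.1. ∎

For randomized algorithms with exact samples, we will imitate noise by terms of high degree. This requires one more lemma, whose halving argument is adapted from partial identification [18]. For a real function $w$ on a finite set $Y\subset\mathbb R^d$ and $R\subset[d]$, let $w_R(a)=\sum_{y:\,y_R=a}w(y)$.

**Lemma 4.3.** *If $|Y|<2^{r+1}$, then $\|w\|_1\le2(2d)^r\max_{|R|\le r}\|w_R\|_1$.*

*Proof.* We show by induction on $r$ that
$$\|w\|_1\le\sum_{i=0}^r2^i\sum_{j_1,\dots,j_i\in[d]}\|w_{\{j_1,\dots,j_i\}}\|_1,$$
which implies the claim. The case $r=0$ is clear.

Let $z_j$ be a most frequent value of the $j$-th coordinate in $Y$, and put $w(z)=0$ if $z\notin Y$. For $a\ne z_j$, the restriction $w^{j,a}$ of $w$ to $\{y:y_j=a\}$ lives on fewer than $2^r$ points. Since $|w(z)|\le|w_\emptyset|+\sum_{y\ne z}|w(y)|$, we get
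$$\|w\|_1\le|w_\emptyset|+2\sum_j\sum_{a\ne z_j}\|w^{j,a}\|_1 .$$
Now apply the induction hypothesis and use $\sum_a\|(w^{j,a})_R\|_1=\|w_{R\cup\{j\}}\|_1$. ∎

### 4.3 Main result

An algorithm may choose each node as an arbitrary measurable function of the previous samples and, if it is randomized, of a random seed. Its computation time is unrestricted.

**Theorem 4.4.** *Assume (4.1). Let $d\ge d_0$, $2^{-d/2}\le\delta\le\frac14$ and*
$$m_*=\exp\big(c\sqrt{d\log(1/\delta)}\big).$$
*Consider an adaptive algorithm that uses $m$ samples and outputs a set $I$ of at most $(3/2)^d$ indices. We say that it fails on $f$ if $I_\delta(f)\cap\Gamma_2\not\subset I$.*

1. *If the algorithm is deterministic, the samples are exact and $m\le m_*$, then it fails on some $f\in\mathcal F(\Gamma_2)$.*
2. *If the algorithm is randomized, $m\le m_*$, and sample values of modulus at most $1/m_*$ are rounded to zero, then it fails on some $f\in\mathcal F(\Gamma_2)$ with probability greater than $\frac12$.*
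3. *In the Chebyshev case, if the algorithm is randomized, the samples are exact and $m\le m_*^{1/\log d}$, then it fails on some polynomial $f\in\mathcal F$ with probability greater than $\frac12$.*

*Proof.* Increasing $\delta$ only makes the task easier. At the expense of the constant $c$, we may therefore assume $\delta\ge e^{-c_1d}$. We take $c_1$ so small that Lemma 4.2 applies and $\delta^2\ge\zeta^{1/2}$. Below, $c$ is sufficiently small compared with $c_2$, and $d_0$ is sufficiently large.

*Part 1.* Let $x_1,\dots,x_m$ be the nodes and $I$ the output for the zero function. The rules on these nodes, viewed as functionals on $V$, form a normed space of dimension at most $m$. Let $(Q_i)$ be an Auerbach basis of this space. This means that $\|Q_i\|=1$ and that every rule $Q$ equals $\sum_it_iQ_i$ with $|t_i|\le\|Q\|$. By duality,
$$\min\{\|g\|_{\mathcal A}:g\in V,\ g(x_\nu)=f_k(x_\nu)\text{ for all }\nu\}=\max_{\|Q\|\le1}|Q(f_k)|\le\sum_i|Q_i(f_k)|.$$
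By Lemma 4.2(c), the right-hand side has mean at most $m^{3/2}\zeta^{1/2}\le\delta/12$. So the minimum is at most $\delta/6$ with probability at least $\frac12$.

Consequently there is $k\notin I$ in $\mathcal E$ with an interpolant $g$ of norm at most $\delta/6$. The function $f=f_k-g$ belongs to $\mathcal F(\Gamma_2)$, has $k\in I_\delta(f)$, and vanishes at all nodes. The algorithm therefore returns $I$ on $f$ and fails.

*Part 2.* Fix the seed, and let $x_\nu$ and $I$ be as in Part 1. A point evaluation is a one-point rule of norm at most one, so
$$\mathbb E f_k(x)^2\le\zeta\qquad\text{for every }x. \tag{4.5}$$
Hence all values $f_k(x_\nu)$ are rounded to zero, except with probability $m\,m_*^2\,\zeta\le0.01$. The algorithm thus fails on $f_k$ with probability at least $0.97$ over $k$. Averaging over the seed and then fixing $k$ proves the claim.

*Part 3.* We may assume that the algorithm always uses exactly $m\ge2$ distinct nodes. Put $r=\lfloor\log_2m\rfloor$ and
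$$Z=(2d)^r,\qquad\gamma=\frac1{4m^2Z^3},\qquad b=\frac1{20m},\qquad n=\frac{8000\,m^4}{\gamma^2}.$$

*A random tail.* Let $\mathcal R$ be the family of subsets of $[d]$ with at most $r$ elements, so that $|\mathcal R|\le Z$. For a large integer $L$, draw an index $h$ as follows. Choose $R\in\mathcal R$ uniformly, choose $h_j\in\{1,\dots,L\}$ independently and uniformly for $j\in R$, and put $h_j=0$ otherwise. With independent copies $h^1,\dots,h^n$ and independent standard Gaussians $\xi_i$, let
$$g=\frac{\delta}{120\,n}\sum_{i=1}^n\xi_iT_{h^i}.$$
By Markov's inequality, $\|g\|_{\mathcal A}\le\delta/6$ with probability at least $0.95$.

Given the indices, $g$ is a Gaussian field with covariance $a\hat G$, where
$$a=\frac{\delta^2}{120^2n},\qquad\hat G(x,x')=\frac1n\sum_iT_{h^i}(x)T_{h^i}(x').$$
As $L\to\infty$, the mean of $\hat G(x,x')$ tends to
$$G(x,x')=\frac1{|\mathcal R|}\sum_{R\in\mathcal R}\prod_{j\in R}\omega(x_j)\,\mathbf 1\{x_j=x_j'\},$$
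where $\omega=\frac12$ on $(-1,1)$ and $\omega(\pm1)=1$.

Fix a tuple $X$ of $m$ distinct nodes and regard $G$ and $\hat G$ as $m\times m$ matrices. Lemma 4.3 gives
$$w^\top Gw\ge\frac{2^{-r}}{Z}\max_{R\in\mathcal R}\|w_R\|_2^2\ge\frac1{m^2Z}\max_{R\in\mathcal R}\|w_R\|_1^2\ge\gamma\|w\|_2^2 .$$
Also $\limsup_L\mathbb E\|\hat G-G\|_F^2\le m^2/n=(b\gamma)^2/20$. Thus the event
$$(1-b)G\preceq\hat G\preceq(1+b)G$$
has probability at least $0.95$ in the limit inferior.

Let $\phi_\Sigma$ denote the centered Gaussian density with covariance $\Sigma$, and put $\Sigma(X)=(1-b)aG$. On the event above we have, pointwise,
$$\phi_{a\hat G}\ge\Big(\frac{1-b}{1+b}\Big)^{m/2}\phi_{\Sigma(X)}\ge0.95\,\phi_{\Sigma(X)}. \tag{4.6}$$

*Comparison with an ideal experiment.* Fix the seed. The nodes are then functions $X(y)$ of the vector $y\in\mathbb R^m$ of samples, where $x_\nu$ depends only on $y_1,\dots,y_{\nu-1}$. By the chain rule for conditional Gaussian densities,
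$$p_f(y)=\phi_{\Sigma(X(y))}\big(y-f(X(y))\big)$$
is a probability density for each $f$. We call it the ideal experiment with signal $f$.

In the same way, consider the samples of $f_k+g$, given $k$ and the indices $h^i$. On the set of $y$ where $\hat G$ is non-singular on $X(y)$, their law has the density $\phi_{a\hat G}(y-f_k(X(y)))$. For fixed $y$, the tuple $X(y)$ is fixed, so (4.6) applies. By Fatou's lemma, every event determined by $k$, the seed and $y$ satisfies
$$\liminf_{L\to\infty}\mathbb P_{f_k+g}(\text{event})\ge0.9\;\mathbb P_{\text{ideal}}(\text{event}), \tag{4.7}$$
where the ideal experiment has the signal $f_k$.

*The ideal experiment.* We have $\Sigma(X)\succeq\eta^2\,\mathrm{Id}$ with $\eta^2=a\gamma/2$. Our choice of parameters gives
$$m/\eta^2\le\delta^{-2}e^{C\log m\log d}\le\zeta^{-1/2}m_*^C.$$
The chain rule for the Kullback–Leibler divergence yields
$$\mathrm{KL}(p_0\,\|\,p_{f_k})=\tfrac12\,\mathbb E_{p_0}\big[f_k(X)^\top\Sigma(X)^{-1}f_k(X)\big].$$
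Under $p_0$ the nodes are independent of $k$. By (4.5), the mean of the divergence over $k$ is therefore at most $m\zeta/(2\eta^2)\le10^{-3}$. By Pinsker's inequality, the mean total variation distance is below $0.03$.

Under $p_0$, the event $\mathcal E\cap\{k\notin I\}$ has probability at least $0.98$. Under $p_{f_k}$ it thus has probability at least $0.95$. By (4.7), for large $L$ it has probability at least $0.85$ when the input is $f_k+g$.

With probability at least $0.8$ we have $\|g\|_{\mathcal A}\le\delta/6$ in addition. In that case the input belongs to $\mathcal F$ and the algorithm fails, by Lemma 4.2(b). Fixing a suitable realization of $f_k+g$ completes the proof. ∎

**Corollary 4.5.** *Consider the Chebyshev or the Legendre basis and a fixed $N\ge2$. Let $n(\delta,d)$ be the smallest number of exact samples with which a deterministic adaptive algorithm finds a set $I$ with $I_\delta\subset I\subset I_{\delta/2}$ for every $f\in\mathcal F(\{0,\dots,N\}^d)$. Then*
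$$\log n(\delta,d)\asymp\sqrt{d\log(1/\delta)}\qquad\text{uniformly for }d\ge d_0,\quad 2^{-d/2}\le\delta\le\tfrac14.$$

*Proof.* The upper bound follows from Corollary 2.2 by thresholding at $3\delta/4$. The lower bound is Theorem 4.4(1), because $|I_{\delta/2}|\le2/\delta\le(3/2)^d$. ∎

**Remark 4.6.** The restricted isometry property of order $2s$ implies a uniform estimate of the form $\|c-\hat c\|_2\le C_0s^{-1/2}\|c\|_1$, and hence detection at the level $\delta=4C_0s^{-1/2}$. So already for a large constant $s$, the matrix $(T_k(x_\nu))_{\nu,\,k\in\Gamma_2}$ needs $e^{c\sqrt d}$ rows to have this property. No choice of nodes and no left preconditioner can change this.

The condition $N\ge2$ is necessary. For $N=1$, the nodes $\{\pm1\}^d$ turn the basis into the Walsh system, and the problem is polynomial.

## 5 Conclusion

Detecting the large coefficients of a Chebyshev or Legendre series of fixed coordinate degree costs $\exp(\Theta(\sqrt{d\log(1/\delta)}))$ samples. The exponential dependence on $d$ in the guarantees for bounded orthonormal product bases can thus be avoided for this problem, but the polynomial cost of the Fourier case cannot be reached. A dyadic dimension-incremental method with random coordinate sets and a fixed anchor attains the optimal order, also in computation time.

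These results are asymptotic. The constants in the exponents are far from optimal, and no claim on practical performance is made. The lower bounds concern coefficients in the uniform normalization in the presence of a tail. They do not apply to exactly sparse functions or to errors measured in $L_2$.

Two questions remain open. The first is whether the factor $\log d$ in Theorem 4.4(3) can be removed, and whether that bound holds for tails of bounded degree. The second is the exact constant in Corollary 4.5.
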